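# Anisotropic deconvolution under the least favourable dependence of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multidimensional convolution model of Comte and Lacour when the assumptions bear on each component of the noise, and not on its joint characteristic function. The noise law is known. Its $d$ components are $k$-wise independent for some $1\le k<d$, and have prescribed continuous densities, ordinary or super smooth, which satisfy a two-sided tail condition. We determine the order of the largest minimax risk over all such laws, for the pointwise risk on anisotropic Hölder classes and the integrated risk on ordinary smooth Sobolev classes. The cost of dependence is governed by the tails of the margins. With Laplace margins, polynomial rates become powers of $1/\log\log n$, and for $k=d-1$ we obtain the exact constant of the integrated risk. With Gaussian margins, at most a power of $\log\log n$ is lost, and a loss occurs if and only if the $k+1$ smallest regularity indices coincide. With Cauchy margins, identifiability can fail. For Gaussian margins and super smooth classes of Gaussian type, the largest integrated risk lies between $e^{-C\sqrt{\log n}}$ and $e^{-c\sqrt{\log n}}$. For given margins, a single noise density attains these orders, and it can be taken arbitrarily close in $\mathbb L^1$ to any admissible density.

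*MSC:* 62G07; 62C20

*Keywords:* Anisotropic estimation; Deconvolution; Dependent measurement errors; Fixed margins; Minimax lower bounds

## 1. Introduction

The difficulty of recovering a density from observations with additive noise is usually read from the decay of the characteristic function of the noise. For a density of finite regularity, Fan [6] obtained polynomial rates when this decay is polynomial (ordinary smooth noise, OS) and logarithmic rates when it is exponential (super smooth noise, SS). Super smooth densities are studied by Butucea and Tsybakov [2]. Zeros of the characteristic function can slow these rates down, see Hall and Meister [10], Belomestny and Goldenshluger [1] and Goldenshluger and Kim [9].

Comte and Lacour [3] carried this classification to $\mathbb R^d$, component by component. For a signal of finite regularity, their rate is polynomial if all components of the noise are OS, and logarithmic as soon as one is SS. Their upper bounds assume that the modulus of the joint characteristic function is comparable to a product, and their lower bounds assume independent components. Product-type bounds are also assumed by Rebelles [18] and Lepski and Willer [13, 14]. Independence is assumed by Scricciolo [20] and, after a linear change of variables, by Dedecker and Michel [4]. On the other hand, the last simulation in [3] gives good results with a correlated Gaussian noise. One may therefore ask how much of the theory remains when only the components satisfy the assumptions.

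We answer this question by fixing the margins of the noise and computing the largest minimax risk over all joint laws, possibly under the constraint that any $k$ components are independent. The joint law is always known to the statistician. To our knowledge, this extremal problem has not been studied before.

Under the assumptions of Section 2.3, the answer reverses the usual ranking of noises. Take $d=2$ and a signal of regularity $b$ in both directions. The largest risk has order $(\log\log n/\log n)^{b}$ for Gaussian margins, but $(\log\log n)^{-2b}$ for Laplace margins, although the latter are ordinary smooth. In general, each direction receives a rate determined by the tail of the noise and the regularity of the signal in that direction. The $(k+1)$th slowest of these rates is then added to the logarithmic rate of [3]. Weak dependence gives no protection: the worst order is attained by a noise whose copula density is at most $1+\delta$. The product assumption of [3] therefore cannot be replaced by assumptions on the margins, even together with $(d-1)$-wise independence.

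Powers of $\log\log n/\log n$ also appear in Meister [16] and Gassiat, Le Corff and Lehéricy [7]. There the noise is partly or wholly unknown, and the characteristic function of a light-tailed *signal* is continued analytically. Here the signal has no tail condition, and analyticity is used for the *noise*. Our tools are classical: minimum modulus estimates (Levin [15]), and functions that decay fast together with their Fourier transform (Ingham [12], Gelfand and Shilov [8]). The least favourable noise is built on a truncated expansion in the manner of Hoeffding [11], which for $d=2$ has the form introduced by Sarmanov [19].

Section 2 presents the model and the assumptions. Section 3 gives matching upper and lower bounds for ordinary smooth signals. Section 4 treats super smooth signals and the exact constant. Examples are given in Section 5 and remarks in Section 6. The proofs are in the Appendix.

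## 2. Model, estimator and assumptions

### 2.1. Model and notations

Let $d\ge2$. We observe
$$Y_i=X_i+\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
where all the $X_i$ and $\varepsilon_i$ are independent. The $X_i$ have unknown density $f$ and the $\varepsilon_i$ have known law $\mu$. From now on, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)$ denotes one generic noise vector and its components.

We write $\mu^*(t)=\int e^{i\langle t,x\rangle}\mu(dx)$, and identify a law with its density when it has one. Convolution is denoted by $\star$, the $\mathbb L^2$ norm by $\|\cdot\|$, and the Lebesgue measure of a set $Q$ by $|Q|$. The symbols $\lesssim$ and $\approx$ denote one-sided and two-sided bounds up to positive constants. Statements involving $n$ are meant for $n$ large enough.

### 2.2. The estimator

Since $\mu^*$ may vanish, we truncate the kernel estimator of [3] as in Devroye [5] and Neumann [17]. Let $\Omega_n=\{t:|\mu^*(t)|\ge n^{-1/4}\}$ and
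$$\hat f_h^*(t)=K^*(h_1t_1,\dots,h_dt_d)\,\frac{\mathbb 1_{\Omega_n}(t)}{\mu^*(t)}\;\frac1n\sum_{l=1}^n e^{i\langle t,Y_l\rangle}.$$
For pointwise estimation, $K^*$ is a product of even $C^\infty$ functions supported in $[-1,1]$ and equal to 1 near 0. For global estimation, we take $K^*=\mathbb 1_{[-1,1]^d}$ and $h_j=n^{-1/(4d)}$, and call the estimator $\check f$. It does not depend on the regularity of $f$.

### 2.3. Noise assumptions

Fix univariate densities $g_1,\dots,g_d$ and an integer $1\le k\le d-1$. Let $\mathcal E_k$ be the set of laws $\mu$ under which each $\varepsilon_j$ has density $g_j$ and any $k$ components are independent. Thus $\mathcal E_1$ consists of all laws with these margins.

The first assumption is that of [3], imposed on each margin.

**(H$_s$)** For each $j$, $\;|g_j^*(t)|\approx(1+t^2)^{-\beta_j/2}\exp(-\alpha_j|t|^{\rho_j})$ on $\mathbb R$. Either $\alpha_j=\rho_j=0$ and $\beta_j>0$ (we write $j\in OS$), or $\alpha_j,\rho_j>0$ (we write $j\in SS$).

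The second assumption describes the tails.

**(H$_t$)** Each $g_j$ is continuous and has a finite absolute moment of some positive order. There are $\gamma_j,C_j>0$ such that $g_j(x)\gtrsim\exp(-C_j|x|^{\gamma_j})$ on $\mathbb R$. If $\gamma_j\ge1$, then moreover $\mathbb E\exp(c|\varepsilon_j|^{\gamma_j})<\infty$ for some $c>0$.

Gaussian densities have $\gamma_j=2$, and Laplace and logistic densities have $\gamma_j=1$. For the Cauchy density, any $\gamma_j<1$ may be used. When $\gamma_j>1$, we set $p_j=\gamma_j/(\gamma_j-1)$.

### 2.4. Regularity assumptions

We use the classes of [3], restricted to probability densities. Let $\lfloor b_j\rfloor$ be the largest integer strictly less than $b_j>0$. A density belongs to $\mathcal H(b,L)$ if, for each $j$, its partial derivative of order $\lfloor b_j\rfloor$ in $x_j$ is Hölder continuous in $x_j$, with exponent $b_j-\lfloor b_j\rfloor$ and constant $L$. It belongs to $\mathcal S(b,a,r,L)$ if
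$$\int|f^*(t)|^2W(t)\,dt\le L^2,\qquad W(t)=\sum_{j=1}^d(1+t_j^2)^{b_j}\exp(2a_j|t_j|^{r_j}).$$
This class is called *ordinary smooth* if $a=r=0$ and all $b_j>0$. It is called *super smooth* if all $a_j,r_j>0$, the $b_j$ being real.

For $x_0\in\mathbb R^d$, the minimax risks are
$$\mathcal R^0_n(\mu)=\inf_{\hat f}\sup_{f\in\mathcal H(b,L)}\mathbb E_f\big(\hat f(x_0)-f(x_0)\big)^2,\qquad \mathcal R_n(\mu)=\inf_{\hat f}\sup_{f\in\mathcal S(b,a,r,L)}\mathbb E_f\|\hat f-f\|^2,$$
where the estimators may depend on $\mu$.

## 3. Ordinary smooth signals

In this section $a=r=0$. To each direction we attach the rate
$$\psi_{n,j}=\begin{cases}(\log\log n/\log n)^{2b_j/p_j}&\text{if }\gamma_j>1,\\ (\log\log n)^{-2b_j}&\text{if }\gamma_j=1,\\ 1&\text{if }\gamma_j<1.\end{cases}$$
For large $n$, the ordering of these numbers does not depend on $n$. We label the directions so that $\psi_{n,1}\ge\dots\ge\psi_{n,d}$, and set
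$$\Psi_n=\max\big\{(\log n)^{-2\sigma},\ \psi_{n,k+1}\big\},\qquad \sigma=\min_{j\in SS}\frac{b_j}{\rho_j}.\tag{1}$$
If $SS$ is empty, then $\sigma=\infty$ and the first term is zero. Otherwise the first term is the rate (9) of [3].

### 3.1. Upper bound

The constraint $\mu\in\mathcal E_k$ determines $\mu^*$ on the coordinate subspaces of dimension $k$. The following proposition bounds $|\mu^*|$ from below away from them. Write $Q_m=\prod_j[-m_j,m_j]$.

**Proposition 1.** *Let $\mu\in\mathcal E_k$ and $m\in(0,\infty)^d$. Let $N,y>0$ satisfy*
$$\inf_{t\in Q_m}\prod_{j\le k}|g_j^*(t_j)|\ge e^{-N},\qquad \mathbb E\exp\Big(y\sum_{j>k}m_j|\varepsilon_j|\Big)\le e^N.\tag{2}$$
*Then, for $0<\eta\le1/2$,*
$$\big|\{t\in Q_m:|\mu^*(t)|<e^{-\Lambda}\}\big|\le4d\eta\,|Q_m|,$$
*where, for an absolute constant $C$,*
$$\Lambda=\begin{cases}CN\big(1+\log(1/\eta)/\log y\big)&\text{if }y\ge4,\\ CNe^{\pi/(2y)}\log(1/\eta)&\text{if }y<4.\end{cases}$$

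**Theorem 1.** *Assume* (H$_s$) *and* (H$_t$), *and let $a=r=0$. Then*
$$\sup_{\mu\in\mathcal E_k}\mathcal R_n^0(\mu)\lesssim\Psi_n,\qquad \sup_{\mu\in\mathcal E_k}\mathcal R_n(\mu)\lesssim\Psi_n.$$
*When $\Psi_n\to0$, the first bound is achieved by $\hat f_h$ for suitable $h_j\approx\Psi_n^{1/(2b_j)}$, and the second by $\check f$.*

### 3.2. Lower bounds

**Theorem 2.** *Assume* (H$_s$) *and* (H$_t$). *Let $\mu_0\in\mathcal E_k$ be a density and let $\delta>0$. There is a density $f_\varepsilon\in\mathcal E_k$ with $\|f_\varepsilon-\mu_0\|_1\le\delta$ such that, for $a=r=0$ and all $b\in(0,\infty)^d$, $L>0$ and $x_0\in\mathbb R^d$,*
$$\mathcal R_n^0(f_\varepsilon)\gtrsim\Psi_n,\qquad \mathcal R_n(f_\varepsilon)\gtrsim\Psi_n.$$
*If $\mu_0=\prod_jg_j$, one can also require $f_\varepsilon\le(1+\delta)\prod_jg_j$.*

The noise $f_\varepsilon$ depends neither on $n$ nor on the class. The constants may depend on $f_\varepsilon$, $b$ and $L$.

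The idea is simplest for $d=2$ and $\mu_0=g_1g_2$. We choose densities $q_j$ close to $g_j$ and set
$$f_\varepsilon(x_1,x_2)=g_1(x_1)q_2(x_2)+q_1(x_1)g_2(x_2)-q_1(x_1)q_2(x_2).$$
The margins are $g_1$ and $g_2$, while $f_\varepsilon^*$ is small wherever $q_1^*$ and $q_2^*$ are both small. To ensure positivity we keep $q_j$ below a constant multiple of $g_j$. The tail of $g_j$ then limits how small $q_j^*$ can be. Theorem 1 shows that no other construction gives a slower rate.

### 3.3. When is independence least favourable?

**Corollary 1.** *Assume* (H$_s$) *and* (H$_t$), *and let $a=r=0$. For either risk, the minimax risk under $\prod_jg_j$ has the same order as its supremum over $\mathcal E_k$ if and only if at most $k$ indices $j$ satisfy $b_j(1-1/\gamma_j)\le\sigma$.*

In particular, independence is never least favourable when all margins are OS. For Gaussian margins and $b_1\le\dots\le b_d$, the largest risk has order
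$$(\log n)^{-b_1}\quad\text{if }b_1<b_{k+1},\qquad\qquad(\log\log n/\log n)^{b_1}\quad\text{if }b_1=b_{k+1}.$$
In this case, an arbitrarily small amount of anisotropy can remove the cost of dependence.

## 4. Global estimation: further results

### 4.1. Super smooth signals

For super smooth signals, [3] obtains almost parametric rates with OS noise, and polynomial rates when both signal and noise are of Gaussian type. Dependence can destroy both. We consider the homogeneous case.

**Theorem 3.** *Assume* (H$_s$) *and* (H$_t$) *with $\gamma_1=\dots=\gamma_d=\gamma\ge1$. Consider a super smooth class with $r_1=\dots=r_d=r$, and set*
$$u_n=(\log n)^{r/(r+p)}\ \text{ if }\gamma>1,\ \text{where }p=\frac{\gamma}{\gamma-1};\qquad u_n=(\log\log n)^r\ \text{ if }\gamma=1.$$
*Then, for the noise $f_\varepsilon$ constructed in Theorem 2 and some $c,C>0$,*
$$e^{-Cu_n}\le\mathcal R_n(f_\varepsilon)\le\sup_{\mu\in\mathcal E_k}\mathcal R_n(\mu)\le e^{-cu_n}.$$
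*The upper bound is achieved by $\check f$.*

### 4.2. Exact asymptotics for exponential tails

The next result covers, in particular, all bivariate noises with Laplace margins.

**Theorem 4.** *Let $k=d-1$. Assume* (H$_s$), (H$_t$), *and $-\log g_j(x)\sim\lambda_j|x|$ as $|x|\to\infty$, with $\lambda_j>0$ for all $j$. Set $m_{n,j}=(2\lambda_j/\pi)\log\log n$.*

(i) *For an ordinary smooth class,*
$$\sup_{\mu\in\mathcal E_{d-1}}\mathcal R_n(\mu)\sim\frac{L^2}{(2\pi)^d}\Big(\sum_{j=1}^dm_{n,j}^{2b_j}\Big)^{-1}.$$

(ii) *For a super smooth class,*
$$-\log\sup_{\mu\in\mathcal E_{d-1}}\mathcal R_n(\mu)\sim\max_j\,2a_jm_{n,j}^{r_j}.$$

*In both cases the upper bound is achieved by $\check f$.*

## 5. Examples

Take $d=2$, $k=1$ and an ordinary smooth signal. Table 1 gives the rates, which are the same for both risks. The first three rows correspond to the margins simulated in [3].

*Table 1. Minimax rates in dimension 2.*

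| Margins | Independent components | Least favourable dependence |
|---|---|---|
| Laplace/Laplace | $n^{-1/(1+5/(2b_1)+5/(2b_2))}$ | $(\log\log n)^{-2\max(b_1,b_2)}$ |
| Laplace/Gaussian | $(\log n)^{-b_2}$ | $(\log\log n/\log n)^{b_2}$ |
| Gaussian/Gaussian | $(\log n)^{-\min(b_1,b_2)}$ | unchanged if $b_1\ne b_2$; $(\log\log n/\log n)^{b_1}$ if $b_1=b_2$ |
| Cauchy/Cauchy | $(\log n)^{-2\min(b_1,b_2)}$ | no consistent estimator |

Example 1 of [3] has Laplace margins with $\lambda_j=6$ and a signal with $r_1=r_2=1$. Its rate under independence is $(\log n)^{10}/n$. By Theorem 4, the largest integrated risk on a class with $r_1=r_2=1$ and $a_1=a_2=a$ is $(\log n)^{-24a/\pi+o(1)}$. For Gaussian margins and $r_1=r_2=2$, Theorem 3 gives $u_n=\sqrt{\log n}$, so that no polynomial rate holds for the noise $f_\varepsilon$.

## 6. Concluding remarks

Our lower bounds concern specially constructed noises. These are dense in $\mathbb L^1$ among the densities of $\mathcal E_k$, but we claim nothing about a given parametric copula.

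The lower bound on $g_j$ in (H$_t$) excludes bounded and one-sided errors. The proof of Theorem 1 does not use this bound, so the upper bounds remain valid for such errors under the other assumptions, although they need not be sharp. We also leave open signals that mix ordinary and super smooth directions, and the exact constant for $k<d-1$.

## Appendix: Proofs

We write $\ell=\log n$. Positive constants $c,C$ may change from line to line and never depend on $n$. In the upper bounds they do not depend on $\mu\in\mathcal E_k$ either.

Three lemmas are needed. The first is a variant of the classical minimum modulus theorem, in which we keep track of the radius.

**Lemma 1.** *Let $R\ge4$. Let $F$ be holomorphic on $\{|z|<R\}$, with $|F|\le e^N$ and $|F(0)|\ge e^{-N}$. For $0<\eta\le1/2$, there are discs with radii summing to at most $\eta$ such that, at every point of $\{|z|\le1\}$ outside them,*
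$$\log|F(z)|\ge-CN\big(1+\log(1/\eta)/\log R\big).$$
*The constant $C$ is absolute.*

**Proof.** Put $R_0=\sqrt R\ge2$, and let $z_1,\dots,z_\nu$ be the zeros of $F$ in $\{|z|<R_0\}$, counted with multiplicity. Jensen's formula gives $\nu\le4N/\log R$. Write $F=BG$ with
$$B(z)=\prod_{i\le\nu}\frac{R_0(z-z_i)}{R_0^2-\bar z_iz}.$$
Since $|B|=1$ on $\{|z|=R_0\}$, the function $N-\log|G|$ is harmonic and nonnegative on $\{|z|<R_0\}$. It is at most $2N$ at the origin. Harnack's inequality gives $\log|G|\ge-5N$ on $\{|z|\le1\}$.

By Cartan's lemma [15, Chapter I], $\prod_i|z-z_i|\ge(\eta/2e)^\nu$ outside discs with radii summing to at most $\eta$. At such points with $|z|\le1$,
$$\log|B(z)|\ge-\nu\log(4eR_0/\eta)\ge-2N-4N\log(4e/\eta)/\log R.\qquad\square$$

We record that
$$\gamma_j>1\quad\Longrightarrow\quad\mathbb Ee^{y|\varepsilon_j|}\le Ce^{Cy^{p_j}}\ \ (y>0)\quad\text{and}\quad\rho_j\le p_j.\tag{3}$$
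The first bound follows from (H$_t$) and Young's inequality. For $m\ge1$, Lemma 1 applied to $z\mapsto g_j^*(mz)$, with $R=4$ and $\eta=1/8$, then gives $t\in[m/2,m]$ such that $|g_j^*(t)|\ge\exp(-Cm^{p_j})$. Comparison with (H$_s$) gives $\rho_j\le p_j$.

**Lemma 2.** *Let $\gamma,\lambda,\delta>0$. There is a probability density $\kappa$ on $\mathbb R$ such that*
$$\kappa(x)\le\delta\exp(-\lambda|x|^\gamma)\qquad\text{for }|x|\ge\delta,\tag{4}$$
*and which has the following property.*

(i) *If $\gamma<1$, then $\kappa^*$ has compact support.*

(ii) *If $\gamma=1$, then $|\kappa^*(t)|\le\exp\big(-e^{\pi|t|/(2\lambda+2\delta)}\big)$ for large $|t|$.*

(iii) *If $\gamma>1$ and $p=\gamma/(\gamma-1)$, there is $c>0$ such that, for every large enough power of two $m$ and every $T\ge1$,*
$$|\kappa^*(t)|\le\exp\big(-cm^p\log(mT)\big)\qquad\text{for }|t-m|\le1/T.$$

**Proof.** In cases (i) and (iii), it suffices to find a density with the stated Fourier property and with $\kappa(x)\le C\exp(-c|x|^\gamma)$. Indeed, $2^i\kappa(2^ix)$ keeps the Fourier property and satisfies (4) for large $i$.

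*Case* (i). Following [12], let $u(x)=\prod_{i\ge1}\sin(i^{-1/\gamma}x)/(i^{-1/\gamma}x)$. Since $\sum_i i^{-1/\gamma}<\infty$, $u^*$ has compact support. At least $(|x|/e)^\gamma-1$ factors have modulus at most $1/e$, and the others have modulus at most 1. Take $\kappa=u^2/\|u\|^2$.

*Case* (ii). Choose $\theta$ with $\lambda<\pi/\theta<\lambda+\delta$. For $s>0$, define the real function $u$ by $u^*(t)=\exp(-s\cosh\theta t)$, and put $c_0=\cos(\theta\lambda/2)>0$. For real $t$ and $|y|\le\lambda/2$,
$$|(u^*)'(t+iy)|\le s\theta\cosh(\theta t)\exp(-c_0s|\sinh\theta t|).$$
The integral in $t$ of the right-hand side is $2/c_0$. Shifting the line of integration in the inversion formula gives $|xu(x)|\le Ce^{-\lambda|x|/2}$, uniformly in $s$. As $\|u\|\to\infty$ when $s\to0$, the density $\kappa=u^2/\|u\|^2$ satisfies (4) for small $s$.

Finally, $\kappa^*$ is a multiple of $u^*\star u^*$, and $u^*\star u^*(t)\le2\|u^*\|_1\exp(-s\cosh(\theta t/2))$. Since $\theta/2>\pi/(2\lambda+2\delta)$, this gives (ii).

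*Case* (iii). We construct a density whose Fourier transform has a zero of order about $m^p$ at every large power of two $m$.

*Step 1: a reference density.* Let $\mathcal W$ be the set of entire functions $\Phi$ such that, for some $c,C>0$,
$$|\Phi(x+iy)|\le C\exp(-c|x|^p+C|y|^p).$$
This set contains the nontrivial space $S^{1-1/p}_{1/p}$ of [8, Chapter IV]. Shifting the line of integration and optimizing over $y$ shows that each $\Phi\in\mathcal W$ equals $u^*$ for a function with
$$|u(x)|\le C'\exp(-c'|x|^\gamma),\tag{5}$$
where $c',C'$ depend only on $p,c,C$.

Take a nonzero element of $\mathcal W$ and translate it so that it does not vanish at 0. Multiply it by $\overline{\Phi(\bar z)}$, multiply the result by its reflection, and normalize. We obtain $\Phi=u^*\in\mathcal W$ which is even, real on $\mathbb R$, and has $\Phi(0)=1$.

Let $w$ be the even probability density proportional to $u^2\star e^{-|\cdot|^\gamma}$. We have $\Phi\star\Phi\in\mathcal W$, and the transform of $e^{-|\cdot|^\gamma}$ is bounded by $Ce^{C|y|^p}$ at $x+iy$. Hence $w^*\in\mathcal W$. By (5) and the definition of $w$,
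$$\exp(-C|x|^\gamma)\lesssim w(x)\lesssim\exp(-c|x|^\gamma).$$

*Step 2: a function with the required zeros.* Fix an even integer $D>p$. Let $\nu_m$ be the integer part of $c_0m^p$, and set
$$P(z)=\prod_{m=1,2,4,\dots}\big(1-(z/m)^D\big)^{\nu_m},\qquad E(z)=z\,\Phi(z)P(z).$$
The sum $\sum_m(m/|z|)^p\log(1+(|z|/m)^D)$ is bounded uniformly in $z\neq0$. Thus $\log|P(z)|\le Cc_0|z|^p$, and $E\in\mathcal W$ for small $c_0>0$.

Choose $0<\theta<1/8$ such that
$$|E(z)|+|w^*(z)|\le Ce^{-c|z|^p}\qquad\text{when }|\mathrm{Im}\,z|\le4\theta|\mathrm{Re}\,z|.\tag{6}$$
For $m=\pm1,\pm2,\pm4,\dots$, the discs $D_m=\{|z-m|\le2\theta|m|\}$ are disjoint and lie in this double sector.

For $m>0$, apply Lemma 1 to $z\mapsto(\Phi P)(2mz)$ with $R=4$ and $\eta=\theta/16$. In the original scale, the exceptional discs have radii summing to at most $\theta m/8$. Some circle $\Gamma_m$, with centre $m$ and radius in $[\theta m/2,\theta m]$, therefore avoids them. On this circle $|E|\ge\exp(-Cm^p)$. Put $\Gamma_{-m}=-\Gamma_m$.

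*Step 3: interpolation.* For $B\ge1$, let $S_m$ be the sum of the principal parts of $w^*(Bz)/E(z)$ at its poles inside $\Gamma_m$. For $z$ outside the interior of $D_m$,
$$|S_m(z)|=\Big|\frac1{2\pi i}\oint_{\Gamma_m}\frac{w^*(B\zeta)}{E(\zeta)(z-\zeta)}\,d\zeta\Big|\le C\exp\big(-(cB^p-C)|m|^p\big).$$
For large $B$, the sum of these bounds over $m$ is at most $e^{-c_1B^p}$, with $c_1>0$ independent of $B$.

The function $V=E\sum_mS_m$ is therefore entire. It vanishes at 0, and by symmetry it is even and real on $\mathbb R$. Outside the interiors of the discs, $|V|\le e^{-c_1B^p}|E|$. Inside them, (6) and the maximum principle give $|V(z)|\le Ce^{-c_1B^p}e^{-c|z|^p}$. Hence $e^{c_1B^p}V\in\mathcal W$, with constants independent of $B$.

By (5), $V=v^*$ for a real function $v$ with $\int v=0$. For $B$ large enough,
$$|v(x)|\le Ce^{-c_1B^p}e^{-c|x|^\gamma}\le B^{-1}w(x/B)\qquad\text{for all }x.$$
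Fix such a $B$. Then $\kappa(x)=B^{-1}w(x/B)-v(x)$ is a probability density, bounded by $C\exp(-c|x|^\gamma)$. Moreover,
$$\kappa^*(z)=E(z)\Big(\frac{w^*(Bz)}{E(z)}-\sum_mS_m(z)\Big),$$
and the bracket is holomorphic inside each $\Gamma_m$. Thus $\kappa^*$ has a zero of order at least $\nu_m$ at $m>0$. Since $|\kappa^*|\le e^{Cm^p}$ on $\{|z-m|\le m\}$, the Schwarz lemma gives
$$|\kappa^*(t)|\le e^{Cm^p}(|t-m|/m)^{\nu_m}.$$
This implies (iii). $\square$

The last lemma uses hypotheses that differ only near a frequency where $\mu^*$ is small, as in the lower bounds of [1, 10]. Fix a probability density $\varphi$ in the Schwartz class of $\mathbb R^d$, with $\varphi(0)>0$ and $\varphi^*$ supported in $[-1,1]^d$. For $1\le T\le n$, $|\xi|_\infty>2$ and $0<\omega\le1$, set
$$f_0(x)=T^{-d}\varphi\Big(\frac{x-x_0}T\Big),\qquad\Delta(x)=\omega f_0(x)\cos\langle\xi,x-x_0\rangle,\qquad f_\pm=f_0\pm\Delta.$$
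The transforms $f_0^*$ and $\Delta^*$ have disjoint supports, contained in $[-1/T,1/T]^d$ and in $\pm\xi+[-1/T,1/T]^d$ respectively. Hence $f_\pm$ are probability densities, and
$$\Delta(x_0)=\omega T^{-d}\varphi(0),\qquad\|\Delta\|^2=\tfrac12\omega^2T^{-d}\|\varphi\|^2.\tag{7}$$

**Lemma 3.** *Assume* (H$_t$). *There is $A>0$ with the following property. If $\mu\in\mathcal E_k$ and $|\mu^*|\le n^{-A}$ on $\xi+[-1/T,1/T]^d$, then every estimator satisfies*
$$\max_\pm\mathbb E_{f_\pm}\big(\hat f(x_0)-f_\pm(x_0)\big)^2\ge(1-C/n)\Delta(x_0)^2,\qquad\max_\pm\mathbb E_{f_\pm}\|\hat f-f_\pm\|^2\ge(1-C/n)\|\Delta\|^2.$$

**Proof.** Let all margins have a moment of order $s>0$, and put $R=n^{1+2/s}$ and $A=2+d(1+2/s)$. Fourier inversion gives $\|\Delta\star\mu\|_\infty\le n^{-A}$. Since $|\Delta|\le f_0$, Markov's inequality bounds the integral of $|\Delta\star\mu|$ outside $x_0+[-R,R]^d$ by $C(T/R)^s$. Therefore $\|\Delta\star\mu\|_1\lesssim n^{-2}$, and the laws $\mathbb P_\pm$ of the two samples satisfy $\int\min(d\mathbb P_+,d\mathbb P_-)\ge1-C/n$.

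It remains to integrate the inequality $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\ge2\|\Delta\|^2$, or its pointwise analogue, against $\min(d\mathbb P_+,d\mathbb P_-)$. $\square$

### A.1. Proof of Proposition 1

Fix $t=(t',t'')\in Q_m$, where $t'$ consists of the first $k$ coordinates, and let $F(z)=\mu^*(t',zt'')$. By (2), $F$ is holomorphic and bounded by $e^N$ on the strip $|\mathrm{Im}\,z|<y$. Since $\varepsilon_1,\dots,\varepsilon_k$ are independent, $|F(0)|\ge e^{-N}$. We claim that
$$\big|\{z\in[0,1]:|F(z)|<e^{-\Lambda}\}\big|\le4\eta.\tag{8}$$
If $y\ge4$, this is Lemma 1 with $R=y$.

Let $y<4$ and $x\in[0,1]$. The map $w\mapsto x+(4y/\pi)\,\mathrm{artanh}\,w$ sends the unit disc onto the strip. It sends $-w_0$ to 0, where $w_0=\tanh(\pi x/4y)$. Let $M(s)$ be the maximum of $\log|F|-N$ over the image of $\{|w|\le s\}$. Then $M\le0$ and $M(w_0)\ge-2N$.

If $w_0>1/16$, Hadamard's three circles theorem gives
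$$M(w_0)\le\frac{\log(1/w_0)}{\log16}\,M(1/16),\qquad\text{where}\quad\log(1/w_0)\ge2e^{-\pi/(2y)}.$$
Hence $M(1/16)\ge-N'$, with $N'=3Ne^{\pi/(2y)}$. The same bound holds trivially if $w_0\le1/16$. There is therefore a point $z_x$ with $|z_x-x|\le y/10$ and $|F(z_x)|\ge e^{-N'}$.

Apply Lemma 1 to $w\mapsto F(z_x+yw/5)$, with $R=4$ and with $N'$ in place of $N$. We get $|F|\ge e^{-\Lambda}$ on $[x-y/10,x+y/10]$, except on a set of measure at most $2\eta y/5$. At most $5/y+1$ such intervals cover $[0,1]$, which proves (8).

A uniform point of $\prod_{j>k}[-m_j,m_j]$ can be written $Zt''$, where $t''$ lies on the boundary of this box and $Z$ is independent of $t''$. The density of $Z$ on $[0,1]$ is $(d-k)z^{d-k-1}\le d$. The proposition follows from (8) by conditioning on $(t',t'')$. $\square$

### A.2. Proof of Theorem 1

We first bound the risks for a general box $Q_m$. On $\mathcal H(b,L)$, the usual bias bound is $\|f-K_h\star f\|_\infty\lesssim\sum_jh_j^{b_j}$, where $K_h$ is the rescaled kernel; see [3, Proposition 1]. Take $h_j=1/m_j$. Using $|f^*|\le1$ on the discarded frequencies, we obtain
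$$\mathbb E\big(\hat f_h(x_0)-f(x_0)\big)^2\lesssim\sum_jm_j^{-2b_j}+|Q_m\setminus\Omega_n|^2+|Q_m|^2n^{-1/2}.\tag{9}$$
If $U\subset[-n^{1/(4d)},n^{1/(4d)}]^d$ is measurable and $f\in\mathcal S(b,a,r,L)$, Plancherel's formula gives
$$(2\pi)^d\,\mathbb E\|\check f-f\|^2\le\frac{L^2}{\inf_{t\notin U}W(t)}+|U\setminus\Omega_n|+2^dn^{-1/4}.\tag{10}$$

If $\gamma_{k+1}<1$, then $\Psi_n=1$ and the zero estimator suffices. Indeed, the Sobolev class is bounded in $\mathbb L^2$, and the bias bound with $h=(1,\dots,1)$ shows that the Hölder class is uniformly bounded.

Otherwise $\Psi_n\to0$. For a small constant $c_0\in(0,1]$, set
$$m_j=c_0\Psi_n^{-1/(2b_j)},\qquad\eta=\Psi_n/|Q_m|.$$
Then $\log(1/\eta)\le C\log\ell$, with $C$ independent of $c_0$. It suffices to apply Proposition 1 with $\Lambda\le\ell/4$. This gives $|Q_m\setminus\Omega_n|\lesssim\Psi_n$, and the theorem follows from (9) and from (10) with $U=Q_m$.

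To check (2), note that by (H$_s$) the first condition holds as soon as
$$N\ge\sum_{j\le k,\ j\in SS}\alpha_jm_j^{\rho_j}+C\log\ell.$$
By Hölder's inequality, the second holds if $\mathbb E\exp(dym_j|\varepsilon_j|)\le e^N$ for all $j>k$.

*Case 1: $\gamma_{k+1}=1$.* Here $\Psi_n=(\log\ell)^{-2b_{k+1}}$, so each $m_j$ is at most a power of $\log\ell$. Every $j>k$ has $\gamma_j\ge1$, and those with $\gamma_j=1$ satisfy $m_j\le c_0\log\ell$. Thus (2) holds with $N=\sqrt\ell$ and $y=c/(c_0\log\ell)$, where $c$ depends only on the margins. We get $\Lambda\lesssim\ell^{1/2+Cc_0}\log\ell$, which is $o(\ell)$ for small $c_0$.

In the remaining cases, every $j>k$ has $\gamma_j>1$ and $b_j/p_j\ge\tau$, where $\tau=b_{k+1}/p_{k+1}$.

*Case 2: $\gamma_{k+1}>1$ and $\tau\le\sigma$.* Here $m_j=c_0(\ell/\log\ell)^{\tau/b_j}$. Hence $m_j^{\rho_j}\le c_0^{\rho_j}\ell/\log\ell$ for $j\in SS$, and $m_j^{p_j}\le c_0^{p_j}\ell/\log\ell$ for $j>k$. By (3), condition (2) holds with $y=4$ and $N=c_1\ell/\log\ell$, where $c_1\to0$ as $c_0\to0$. Then $\Lambda\le Cc_1\ell\le\ell/4$ for small $c_0$.

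*Case 3: $\gamma_{k+1}>1$ and $\tau>\sigma$.* Here $m_j=c_0\ell^{\sigma/b_j}$. Hence $m_j^{\rho_j}\le c_0^{\rho_j}\ell$ for $j\in SS$, and $m_j^{p_j}\le\ell^{\sigma/\tau}$ for $j>k$. Take $y=\ell^s$, with $s>0$ so small that $sp_j+\sigma/\tau<1$ for all $j>k$. Then (2) holds with $N=c_1\ell$, where again $c_1\to0$ as $c_0\to0$. The ratio $\log(1/\eta)/\log y$ is now bounded, so $\Lambda\le Cc_1\ell\le\ell/4$ for small $c_0$. $\square$

### A.3. Proof of Theorem 2

*Step 1: smoothing the margins.* Let $\delta_0>0$ be so small that $\delta_1:=(1+\delta_0)^d-1<1$. Choose $M$ with $\mathbb P(|\varepsilon_j|>M)\le\delta_0/4$ for all $j$. Let $\bar g_j$ be the density $g_j$ conditioned on $[-M,M]$, so that $\bar g_j\le(1+\delta_0/2)g_j$.

Fix $\lambda'_j>C_j$, with $C_j$ as in (H$_t$). For $\delta'\in(0,1]$, let $\kappa_j$ be given by Lemma 2 with parameters $(\gamma_j,\lambda_j',\delta')$, and put $q_j=\bar g_j\star\kappa_j$. For small $\delta'$ we have
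$$q_j\le(1+\delta_0)g_j\quad\text{on }\mathbb R.\tag{11}$$
Indeed, by (4) there is $M'$, independent of $\delta'$, such that for $|x|\ge M'$,
$$q_j(x)\le\exp\big(-\lambda_j'(|x|-M)^{\gamma_j}\big)\le g_j(x).$$
For $|x|\le M'$, we have $q_j(x)\le(1+\delta_0/2)\sup_{|z|\le\delta'}g_j(x-z)+C\delta'$. Since $g_j$ is continuous and positive, (11) follows.

Now take a vector with law $\mu_0$. Replace each coordinate that falls outside $[-M,M]$ by an independent draw from $\bar g_j$, then add an independent vector with density $\kappa=\prod_j\kappa_j$. Let $\mu_1$ be the resulting density. Its components are $k$-wise independent with densities $q_j$, and $|\mu_1^*(t)|\le\prod_j|\kappa_j^*(t_j)|$. For small $\delta'$, continuity of translations in $\mathbb L^1$ gives
$$\|\mu_1-\mu_0\|_1\le d\delta_0/2+\|\mu_0\star\kappa-\mu_0\|_1\le d\delta_0.$$

*Step 2: restoring the margins.* Define
$$G=\sum_{J\subset\{1,\dots,d\},\ \#J\le k}\ \prod_{j\in J}(g_j-q_j)\prod_{j\notin J}q_j,\qquad f_\varepsilon=G+(1-\delta_1)\Big(\mu_1-\prod_jq_j\Big),\tag{12}$$
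where the factor with index $j$ is evaluated at $x_j$.

Let $\#I=k$ and integrate $G$ over the variables outside $I$. The terms with $J\not\subset I$ vanish, and the others add up to $\prod_{j\in I}g_j$. The same integration sends $\mu_1-\prod_jq_j$ to zero. So $f_\varepsilon$ has the required $k$-dimensional margins.

To prove positivity, fix $x$ and let $D=\{j:q_j(x_j)>g_j(x_j)\}$. For $j\in D$, (11) gives $|g_j-q_j|\le\delta_0q_j$. Group the terms of $G$ according to $J_1=J\setminus D$. Each group is the nonnegative number $\prod_{j\in J_1}(g_j-q_j)\prod_{j\notin D\cup J_1}q_j$, multiplied by
$$\sum_{J_2\subset D,\ \#J_2\le k-\#J_1}\ \prod_{j\in J_2}(g_j-q_j)\prod_{j\in D\setminus J_2}q_j\ \ge\ (1-\delta_1)\prod_{j\in D}q_j.$$
Keeping only the group $J_1=\emptyset$, we get $G\ge(1-\delta_1)\prod_jq_j$.

Thus $f_\varepsilon$ is the sum of $(1-\delta_1)\mu_1$ and a nonnegative function of mass $\delta_1$. It belongs to $\mathcal E_k$, and $\|f_\varepsilon-\mu_0\|_1\le2\delta_1+d\delta_0$. If $\mu_0=\prod_jg_j$, then $\mu_1=\prod_jq_j$ and
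$$f_\varepsilon=G\le\prod_j\big(q_j+|g_j-q_j|\big)\le(1+2\delta_0)^d\prod_jg_j.$$
A small enough $\delta_0$ gives both approximation statements. The construction involves neither $n$, nor the class, nor the labelling of the directions.

*Step 3: the lower bounds.* A set $J$ with $\#J\le k$ misses one of the indices $1,\dots,k+1$, and $|q_j^*|\le|\kappa_j^*|$. Hence (12) gives
$$|f_\varepsilon^*(t)|\lesssim\max_{j\le k+1}|\kappa_j^*(t_j)|.\tag{13}$$
It also gives, for each $j$,
$$|f_\varepsilon^*(t)|\lesssim|\kappa_j^*(t_j)|+|g_j^*(t_j)|.\tag{14}$$

Fix $T$ so large that $f_0$ belongs to $\mathcal H(b,L/2)$ and to $\mathcal S(b,0,0,L/2)$. We have $\|\partial_j^i\Delta\|_\infty\lesssim\omega(1+|\xi_j|)^i$ for each integer $i\ge0$. By interpolation between $i=\lfloor b_j\rfloor$ and $i=\lfloor b_j\rfloor+1$, the Hölder constant of $\Delta$ in direction $j$ is at most $C\omega(1+|\xi_j|)^{b_j}$. Likewise, $\int|\Delta^*|^2W\lesssim\omega^2\sum_j(1+|\xi_j|)^{2b_j}$.

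So $f_\pm$ belong to both classes when $\omega=c\min_j(1+|\xi_j|)^{-b_j}$ with $c$ small. By Lemma 3 and (7), both minimax risks are at least a constant times
$$\min_j(1+|\xi_j|)^{-2b_j},\tag{15}$$
provided that $|f_\varepsilon^*|\le n^{-A}$ on $\xi+[-1,1]^d$. We make two choices of $\xi$, with a large constant $D_0$.

First, take $\xi_j=0$ for $j>k+1$. For $j\le k+1$, let $\xi_j$ be a power of two between $D_0\psi_{n,j}^{-1/(2b_j)}$ and twice this number. Lemma 2 gives $|\kappa_j^*|\le n^{-A-1}$ on $[\xi_j-1,\xi_j+1]$ in each case:

- if $\gamma_j<1$, this interval lies outside the support of $\kappa_j^*$;
- if $\gamma_j=1$, then $\xi_j\ge D_0\log\ell$;
- if $\gamma_j>1$, then $\xi_j^{p_j}\log\xi_j\ge D_0^{p_j}\ell/(2p_j)$.

By (13), the bound (15) applies. It has order $\psi_{n,k+1}$.

Second, if $SS\neq\emptyset$, pick $j\in SS$ with $b_j/\rho_j=\sigma$. Let $\xi_j$ be a power of two between $D_0\ell^{1/\rho_j}$ and twice this number, and let the other coordinates of $\xi$ be zero. On $[\xi_j-1,\xi_j+1]$, we have $|g_j^*|\le n^{-A-1}$ by (H$_s$). We also have $|\kappa_j^*|\le n^{-A-1}$ there by Lemma 2, using $\rho_j\le p_j$ when $\gamma_j>1$. By (14), the bound (15) applies. It has order $\ell^{-2\sigma}$.

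Together, the two choices give $\Psi_n$. $\square$

When $\gamma_{k+1}<1$, the first choice does not depend on $n$ and gives $f_+\star f_\varepsilon=f_-\star f_\varepsilon$. The model is then not identifiable.

### A.4. Proof of Corollary 1

By Theorems 1 and 2, the supremum has order $\Psi_n$. If $\sigma=\infty$, the risks under $\prod_jg_j$ are bounded by a negative power of $n$, by Propositions 1–4 of [3]. They are therefore $o(\Psi_n)$, and all $d$ indices satisfy the inequality.

If $\sigma<\infty$, the risks under $\prod_jg_j$ have order $\ell^{-2\sigma}$. The upper bound is in Sections 3.2.2 and 4.1 of [3], and the lower bound follows from the second choice of $\xi$ above. Finally, $\psi_{n,j}\lesssim\ell^{-2\sigma}$ if and only if $b_j(1-1/\gamma_j)>\sigma$. The result follows from (1). $\square$

### A.5. Proof of Theorem 3

*Upper bound.* Apply Proposition 1 with $m_j=c_0u_n^{1/r}$ for all $j$, and $\eta=e^{-u_n}$.

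If $\gamma>1$, then by (H$_s$) and (3) we may take $y=4$ and $N=Cc_0^pu_n^{p/r}$. This gives $\Lambda\le Cc_0^pu_n^{1+p/r}=Cc_0^p\ell$. If $\gamma=1$, the choices of Case 1 in A.2 give $\Lambda\lesssim\ell^{1/2+Cc_0}u_n$.

In both cases $\Lambda\le\ell/4$ for small $c_0$, so that $|Q_m\setminus\Omega_n|\lesssim u_n^{d/r}e^{-u_n}$. Moreover, $W\ge e^{cu_n}$ outside $Q_m$, and $u_n=o(\ell)$. The bound follows from (10).

*Lower bound.* Take $T=e^{u_n}\le n$. Let $m$ be a power of two between $D_0u_n^{1/r}$ and twice this number, and let $\xi=(m,\dots,m)$. If $\gamma>1$, then $m^p\log(mT)\ge D_0^p\ell$. If $\gamma=1$, then $m\ge D_0\log\ell$. For large $D_0$, Lemma 2 and (13) give $|f_\varepsilon^*|\le n^{-A}$ on $\xi+[-1/T,1/T]^d$.

We have $\int|f_0^*|^2W\lesssim T^{-d}\to0$ and $\int|\Delta^*|^2W\le\omega^2e^{Cu_n}$. Hence $f_\pm$ belong to the class when $\omega=e^{-C'u_n}$ with $C'$ large. Lemma 3 and (7) conclude the proof. $\square$

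### A.6. Proof of Theorem 4

Fix $0<\delta<1/2$ and write $m_n=(m_{n,1},\dots,m_{n,d})$. We show that, for large $n$,
$$\frac{(1-2\delta)L^2}{(2\pi)^dW((1+\delta)m_n)}\le\sup_{\mu\in\mathcal E_{d-1}}\mathcal R_n(\mu)\le\frac{(1+\delta)L^2}{(2\pi)^dW((1-\delta)m_n)}.\tag{16}$$
Both assertions follow by letting $n\to\infty$ and then $\delta\to0$. We use the fact that the $j$th term of $W$ is increasing in $|t_j|$ for large $|t_j|$.

*Upper bound.* Let $M$ be a power of $\log\ell$, so large that $M\ge\max_j m_{n,j}$ and $W(t)\ge W(m_n)$ whenever $|t|_\infty>M$. This is possible for both types of class. Set
$$U_j=\{t:|t|_\infty\le M,\ |t_j|\le(1-\delta)m_{n,j}\},\qquad U=\bigcup_jU_j.$$
Then $W\ge W((1-\delta)m_n)$ outside $U$.

Apply Proposition 1 to the box $U_j$, with $j$ as the last coordinate, and with
$$y=\frac{(1-\delta/2)\lambda_j}{(1-\delta)m_{n,j}},\qquad\eta=\frac1{\ell M^dW(m_n)}.$$
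Since $\mathbb E\exp((1-\delta/2)\lambda_j|\varepsilon_j|)<\infty$, condition (2) holds with $N$ a power of $\log\ell$. The quantity $\log(1/\eta)$ is also at most a power of $\log\ell$, while $e^{\pi/(2y)}\le\ell^{1-\delta/2}$. Thus $\Lambda=o(\ell)$, and $|U\setminus\Omega_n|=o(1/W(m_n))$ uniformly in $\mu$. The upper bound in (16) follows from (10).

*Lower bound.* Any $C_j>\lambda_j$ is admissible in (H$_t$). We may therefore construct $f_\varepsilon$ as in A.3 with $\lambda_j'+\delta'<(1+\delta/4)\lambda_j$ for all $j$. Take $\xi=(1+\delta/2)m_n$. By Lemma 2(ii) and (13), there is $c>0$ such that
$$|f_\varepsilon^*|\le C\exp(-\ell^{1+c})\le n^{-A}\qquad\text{on }\xi+[-1,1]^d.$$

Fix $T$ such that $\int|f_0^*|^2W\le\delta L^2$, and choose $\omega$ so that
$$\|\Delta\|^2=\frac{(1-\delta)L^2}{(2\pi)^dW((1+\delta)m_n)}.$$
By (7), $\omega\le1$ for large $n$. On the support of $\Delta^*$ we have $W\le W((1+\delta)m_n)$, so $\int|\Delta^*|^2W\le(1-\delta)L^2$. As $f_0^*$ and $\Delta^*$ have disjoint supports, $f_\pm\in\mathcal S(b,a,r,L)$. Lemma 3 gives the lower bound in (16). $\square$
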